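# On the Worst-Case Cost of Full-Capacity Learning with Span Rules: An Exponential Trade-off Between Mistakes and Stored Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A span rule trains a linear threshold neuron by combining its weights linearly with the current example. Liu et al. (2024) showed that on $N\ge 8$ binary inputs, every such rule ends up misfitting an example of some linearly separable stream. This leaves open whether a good span rule could come close, perhaps with the help of momentum or a replay buffer. We show that it cannot when examples arrive in worst-case order. Consider deterministic rules that store $k$ vectors and update them linearly, with arbitrary initial values and with coefficients that may depend arbitrarily on the history. We prove that the best mistake bound of such a rule lies between $2^{\Omega(N-k)}$ and $N^{O(N-k+1)}$. Polynomially many mistakes therefore require $k\ge N-O(\log N)$. The lower bound needs no repeated examples, and it extends to rules that read out their weights through an odd monotone link or a moderately conditioned positive definite matrix. For the original one-vector span rules, with repetitions allowed, the optimal bound is $N^{\Theta(N)}$, so no choice of step sizes improves on the perceptron by more than a fixed power.

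## 1. Introduction

There are two standard ways to learn an arbitrary threshold function of $N$ binary inputs from a stream. The perceptron (Rosenblatt, 1958) keeps one vector and has a very cheap update, but it can make exponentially many mistakes. Cutting-plane learners make only $O(N^2\log N)$ mistakes (Maass & Turán, 1994), but they maintain a description of an $N$-dimensional convex body.

Liu et al. (2024) asked whether a rule as simple as the perceptron could fit every separable stream in a single pass. They isolated the family of *span rules*, in which the step size and the weight decay are left completely free, and proved that none of them succeeds once $N\ge 8$. Their certificate forces one misfit example. It does not exclude a span rule that recovers after a few corrections, and it does not address rules with a second vector. Their broader goal, the optimal trade-off between capacity and complexity, depends on both points.

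This paper determines the trade-off between mistakes and stored vectors, for deterministic span rules and worst-case streams, up to a logarithmic factor in the exponent. With $k$ stored vectors the optimal number of mistakes is at least $2^{\Omega(N-k)}$ and at most $N^{O(N-k+1)}$. In particular, a rule with $0.99N$ vectors and unlimited computation still errs on every example of some exponentially long single pass. On another pass it misfits a constant fraction of its training data. For one-vector span rules we also remove the logarithmic gap.

The classical exponential lower bounds restrict the size or number of possible increments, and then observe that some functions need large weights. That reasoning fails for span rules, which can take an arbitrarily large step at any time. With real-valued inputs an adversary could instead choose examples orthogonal to all stored vectors. On the hypercube such examples need not exist, and our upper bound shows that a learner can exploit this. The main work is to keep suitable vertices available for exponentially many steps.

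## 2. Learning Model

We follow the setting of Liu et al. (2024). An example is an input $x\in H^N=\{x\in\{-1,+1\}^N : x[1]=-1\}$ with a label $y=\pm1$. We identify it with the vertex $z=yx$ of the full cube. A weight vector $w$ ***fits*** $z$ if $w^\top z>0$, and ***errs*** on it otherwise. A stream $z_1,z_2,\dots$ is ***separable*** if one vector fits all of its examples. Examples may repeat unless we say otherwise. A rule makes a ***mistake*** at time $t$ if its current weights $w_{t-1}$ err on $z_t$.

**Definition 2.1.** A ***$k$-vector span rule*** stores $k$ vectors in $\mathbb R^N$, with any initial values. At each step it replaces them by linear combinations of themselves and the current example, and its weights are a linear combination of the stored vectors. All coefficients may be arbitrary deterministic functions of the stream so far. Thus the span $V_t$ of the stored vectors satisfies

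$$\dim V_t\le k,\qquad V_t\subseteq V_{t-1}+\mathbb R z_t, \tag{1}$$

and $w_t\in V_t$. A ***plain span rule*** has the form $w_t=\alpha_t w_{t-1}+\beta_t z_t$ with $\alpha_t>0$.

Plain span rules include the rules of Liu et al., whose coefficients depend only on the current weights and example. Gradient descent with momentum has $k=2$. Gradient updates with a replay buffer of $b$ examples have $k=b+1$. We write $M(N,k)$ for the least number such that some $k$-vector span rule makes at most that many mistakes on every separable stream.

Our main lower bound tolerates weights outside $V_t$. Let $\Pi_V$ denote orthogonal projection onto $V$.

**Definition 2.2.** A $k$-vector rule with ***$\rho$-aligned readout*** satisfies (1), and its weights are any deterministic function of the stream so far with $\|\Pi_{V_t}w_t\|\ge\rho\|w_t\|$.

Span rules are 1-aligned. Two further examples, for a vector $v\in V_t$, are the following.

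- If $w=\psi(v)$ for an odd nondecreasing $\psi$ applied entrywise, then $w^\top v\ge\|w\|_\infty\|v\|_\infty$, so the readout is $1/N$-aligned. This covers balanced Winnow and the $p$-norm perceptrons (Grove et al., 2001).
- If $w=Av$ with $A$ positive definite of condition number at most $K$, the readout is $1/K$-aligned. The matrix may depend arbitrarily on the history.

We use one classical fact (Muroga, 1971). Every separable set of examples has a vector $\omega$ with

$$\omega^\top z\ge1\ \text{ for all of its examples},\qquad \|\omega\|\le R:=N^{(N+1)/2}. \tag{2}$$

To see this, extend the set to a separable labeling of $H^N$, take a vertex of the resulting polyhedron, and apply Cramer's rule and Hadamard's inequality.

## 3. Related Work

### 3.1. Mistake Bounds for Simple Rules

The perceptron convergence theorem (Block, 1962) and (2) give at most $N^{N+2}$ mistakes. Exponential lower bounds for the perceptron go back to Minsky & Papert (1969), and Håstad (1994) showed that weights of size $N^{\Omega(N)}$ can be necessary. Maass & Turán (1994) proved exponential lower bounds for rules that change each weight by a bounded number of commuting operations. Schmitt (1998) showed that rules with fixed increments remain superpolynomial under weaker success criteria. None of these results allows arbitrary adaptive step sizes.

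Kivinen et al. (1997) do allow arbitrary linear combinations of past examples, but their lower bound is only linear in $N$. To our knowledge, no superpolynomial bound was known for all span rules on binary inputs, even with $k=1$.

### 3.2. Learning with Limited Memory

Dagan et al. (2019) proved that finding a separator of real-valued data in one pass needs quadratic memory. For feasibility problems with a separation oracle, Blanchard (2024) and Yu & Blanchard (2026) proved exponential trade-offs between memory and queries. These results count bits and use real-valued constraint vectors. Our examples are cube vertices and our rules may use unlimited bits, so those bounds do not apply here.

### 3.3. Sources of the Techniques

Restricting an algorithm to a span and answering it with nearly orthogonal vectors is the method of Nemirovski & Yudin (1983). Section 5 also uses the Fourier approach to signed sums of Halász (1977), and a Gaussian walk inside a changing subspace, as in discrepancy theory (Lovett & Meka, 2015).

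Section 6 uses the cutting-plane learner of Maass & Turán. It also bounds the number of large steps of Kaczmarz projections in arbitrary order. Güntürk & Thao (2019) give bounds of this kind for general subspaces, whereas we need explicit constants for $\pm1$ vectors.

Section 7 uses the triangular Fourier structure of Håstad (1994) and Alon & Vu (1997), a nested adversary in the spirit of Blanchard (2024), and the randomized Kaczmarz estimate of Strohmer & Vershynin (2009).

## 4. Theoretical Results

Our main result is the trade-off.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that for all $N\ge2$ and $1\le k\le N$,*

$$2^{c(N-k)}\le M(N,k)\le N^{C(N-k+1)}.$$

A polynomial mistake bound thus requires $k\ge N-O(\log N)$, and $k\ge N-O(1)$ suffices. The lower bound holds in the following stronger form.

**Theorem 4.2.** *There is an absolute constant $c_0>0$ with the following property. Let $m=N-k$ be sufficiently large, let $T=\lfloor e^{c_0m}\rfloor$, and take any $k$-vector rule with $T^{-2}$-aligned readout.*

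*(a) There is a separable stream of $T$ distinct examples on which the rule makes $T$ mistakes.*

*(b) There is a separable stream of $T$ distinct examples such that, whenever $10^5N^2\le t\le T$, the weights $w_t$ err on at least $t/200$ of the first $t$ examples.*

Part (a) gives the lower bound of Theorem 4.1 when $m$ is large. For bounded $m$ we decrease $c$, since two mistakes can always be forced. Part (b) has content once $m$ exceeds a constant multiple of $\log N$. It replaces the one misfit example of Liu et al. by a constant fraction.

For plain span rules we determine the order of the exponent.

**Theorem 4.3.** *For sufficiently large $N$, every plain span rule makes at least $N^{N/100}$ mistakes on some separable stream with repetitions.*

The perceptron is therefore optimal in this family up to a fixed power. Since there are only $2^{N-1}$ inputs, every plain span rule can be made to err on one and the same example $N^{\Omega(N)}$ times.

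Finally, the adversarial order matters.

**Proposition 4.4.** *For sufficiently large $N$ there is a plain span rule, with history-dependent coefficients, that has the following property. For every separable labeling of $H^N$, after one pass over all examples in uniformly random order, its weights fit all of them with probability at least $1-N^52^{-N}$.*

## 5. The Lower Bound

This section proves Theorem 4.2. The adversary fixes a target $\omega$ and maintains a small perturbation $\omega+\kappa\xi$ that is exactly orthogonal to the stored vectors. This certifies that the weights are far from $\omega$. Each example is chosen almost orthogonal to both $\omega$ and $\xi$, so a tiny correction of $\xi$ restores the certificate.

The danger is that the learner influences these corrections. It might steer $\xi$ toward an arithmetically special vector for which no suitable vertex exists. The adversary prevents this by adding a little noise to $\xi$ at every step.

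Throughout, $m$ is large, and $o(1)$ refers to $m\to\infty$, uniformly in $N$ and all other data. We set

$$T=\lfloor e^{m/10^6}\rfloor,\quad \eta=T^{-2},\quad \kappa=T^{-3},\quad \epsilon=T^{-4},\quad a=\tfrac1{30},\quad B=e^{-m/24000}.$$

Note that $mT^{12}B=o(1)$. We have not optimized any constant.

### 5.1. Noise in a Subspace

For $\phi\in\mathbb R^N$ define

$$S(\phi)=\sum_i\sin^2\phi[i],\qquad F(\phi)=e^{-aS(\phi)}.$$

The function $F$ is large only near the lattice $\pi\mathbb Z^N$. Noise keeps its mean small, no matter which subspace the noise is confined to.

**Lemma 5.1.** *Let $P$ be an orthogonal projection of rank $m$, and let $g$ be a standard Gaussian vector independent of the possibly random pair $(\phi,P)$. For every $\tau\ge0$,*

$$\mathbb E F(\phi+\sqrt\tau Pg)\le\max\{\mathbb EF(\phi),B\}.$$

*If $\tau\ge1/400$, the left side is at most $2B$.*

*Proof.* Fix $\phi$ and $P$, and call the left side $f(\tau)$. By the heat equation, $f'(\tau)=\mathbb E\,\mathcal LF(\phi+\sqrt\tau Pg)$, where $\mathcal L=\frac12\operatorname{tr}(P\nabla^2)$. We have $\|\nabla S\|^2\le4S$ and

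$$\operatorname{tr}(P\nabla^2S)=\sum_iP_{ii}\,(2-4\sin^2\phi[i])\ge2m-4S.$$

Hence $\mathcal LF\le F(2a^2S+2aS-am)\le aF(4S-m)$. With $s=a(S-m/8)$, the last expression equals

$$-\tfrac{am}2F+4se^{-s}e^{-am/8}\ \le\ -\tfrac{am}{2}(F-B).$$

Integrating gives $f(\tau)\le e^{-am\tau/2}f(0)+(1-e^{-am\tau/2})B$. Averaging over $(\phi,P)$ proves the first claim. The second follows because $F\le1$ and $e^{-am/800}=B$. □

One consequence concerns a uniformly random vertex $z$. Since $|\cos x|\le e^{-(\sin^2x)/2}$,

$$\Pr(\|Pz\|<1)\le\sqrt e\;\mathbb E e^{-\|Pz\|^2/2}=\sqrt e\;\mathbb E\prod_i\cos\big((Pg)[i]\big)\le\sqrt e\;\mathbb EF(Pg)\le4B. \tag{3}$$

### 5.2. Examples in a Thin Window

Let $\Lambda(s)=\max\{0,1-|s|\}$, and define two probability densities on $\mathbb R^2$ by

$$K_\pm(s_1,s_2)=\frac1{\kappa\epsilon^2}\,\Lambda\Big(\frac{s_1}{\kappa\epsilon}-1\Big)\Lambda\Big(\frac{s_2}{\epsilon}\mp2\Big).$$

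They are bounded by $T^{11}$, and they vanish unless $0<s_1<2\kappa\epsilon$ and $\epsilon<\pm s_2<3\epsilon$. Their Fourier transforms $\hat K_\pm(\theta)=\int K_\pm(s)e^{-i\theta^\top s}ds$ have a common modulus $G\le1$. Since $\hat\Lambda\ge0$, we have $\int G=4\pi^2T^{11}$. Also $\hat K_\pm(\theta)\to1$ for each fixed $\theta$.

Call a pair $(\omega,\xi)$ of vectors in $\mathbb R^N$ ***regular*** if:

- **(R1)** each entry of its Gram matrix is within $m^{-1/4}$ of the corresponding entry of the identity;
- **(R2)** $\|\omega\|_4,\|\xi\|_4\le3m^{-1/4}$;
- **(R3)** $\int_{\|\theta\|^2\ge m/400}G(\theta)\,F(\theta_1\omega+\theta_2\xi)\,d\theta\le1/m$.

Call $w$ ***far*** if $\operatorname{dist}(w,\mathbb R\omega)\ge10\kappa\|w\|$.

**Lemma 5.2.** *For every regular pair there is a distribution $\mu$ on $\{-1,+1\}^N$ such that:*

*(i) every $z$ in its support has $0<\omega^\top z<2\kappa\epsilon$ and $|\xi^\top z|<3\epsilon$;*

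*(ii) $\mu(z)\le7T^{11}2^{-N}$ for every $z$;*

*(iii) every far $w$ errs with $\mu$-probability at least $1/100$.*

*Proof.* Let $u$ be a unit vector orthogonal to $\omega$ and $\xi$, and let $s\in\{0,1,2\}$. We first show that for uniform $z$,

$$\mathbb E\big[K_\pm(\omega^\top z,\xi^\top z)\,e^{-su^\top z}\big]=\Big(\frac1{2\pi}+o(1)\Big)\prod_i\cosh(su[i]). \tag{4}$$

After division by the product, the left side is the mean of $K_\pm$ when the entries of $z$ are independent signs with means $b[i]=-\tanh(su[i])$. This mean equals $(2\pi)^{-2}\int\hat K_\pm\chi$, where $\chi$ is the characteristic function of $(\omega^\top z,\xi^\top z)$ under the biased law. Put $\phi=\theta_1\omega+\theta_2\xi$. Since $1-b[i]^2\ge\cosh^{-2}2>2a$,

$$|\chi(\theta)|=\prod_i\big(1-(1-b[i]^2)\sin^2\phi[i]\big)^{1/2}\le F(\phi).$$

By (R3), the frequencies with $\|\theta\|^2\ge m/400$ contribute $o(1)$. For the others, (R1), (R2) and $\sin^2x\ge x^2-x^4/3$ give

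$$S(\phi)\ge0.9\|\theta\|^2-108\|\theta\|^4/m\ge\|\theta\|^2/2.$$

The integrand there is thus dominated by $e^{-a\|\theta\|^2/2}$.

All entries of $\omega$ and $\xi$ are at most $\delta=3m^{-1/4}$ in magnitude. Since $|x-\tanh x|\le|x|^3/3$, we have $|b^\top\omega|=|(b+su)^\top\omega|\le3\delta$, and likewise for $\xi$. The covariance of $(\omega^\top z,\xi^\top z)$ differs from the Gram matrix by at most $\delta^2\|b\|^2\le4\delta^2$ in each entry. By Lindeberg's theorem, $\chi(\theta)\to e^{-\|\theta\|^2/2}$ along any sequence of such data with $m\to\infty$. Dominated convergence proves (4).

Now let $\mu_\pm(z)$ be proportional to $K_\pm(\omega^\top z,\xi^\top z)$, and set $\mu=(\mu_++\mu_-)/2$. Property (i) is immediate, and (ii) follows from (4) with $s=0$.

For (iii), put $X=u^\top z$. Under either of $\mu_\pm$, (4) gives $\mathbb Ee^{-X}\ge3/2-o(1)$ and $\mathbb Ee^{-2X}\le e^2+o(1)$. By Cauchy–Schwarz,

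$$\mathbb Ee^{-X}\le e^{1/10}+\big(\Pr(X\le-1/10)\;\mathbb Ee^{-2X}\big)^{1/2}.$$

Therefore $\Pr(X\le-1/10)\ge1/50$.

Given a far $w$, choose $u$ so that $w=\lambda_1\omega+\lambda_2\xi+\lambda_3u$ with $\lambda_3\ge0$. By (R1), $|\lambda_1|\le2\|w\|$, and farness gives $|\lambda_2|+\lambda_3\ge5\kappa\|w\|$. On the support of one of $\mu_\pm$ we have $\lambda_2\xi^\top z\le-|\lambda_2|\epsilon$. If also $X\le-1/10$, then

$$w^\top z\le4\kappa\epsilon\|w\|-\epsilon(|\lambda_2|+\lambda_3)\le0.$$

This event has $\mu$-probability at least $1/100$. □

### 5.3. The Adversary

*Proof of Theorem 4.2.* Let $P_t$ be the projection onto an $m$-dimensional subspace of $V_t^\perp$, chosen as a function of the stream so far. Let $g,g',g_1,\dots,g_T$ be independent standard Gaussian vectors, and set

$$\omega=P_0g/\sqrt m,\qquad \xi_0=P_0g'/\sqrt m.$$

For $t=1,\dots,T$ the adversary acts as follows.

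1. Set $\xi_t'=\xi_{t-1}+\eta P_{t-1}g_t$.
2. If $(\omega,\xi'_t)$ is not regular, abort. Otherwise draw $z_t$ from the distribution $\mu$ of Lemma 5.2. For part (a), condition this draw on $w_{t-1}^\top z_t\le0$.
3. If $\|P_{t-1}z_t\|<1$ or $z_t$ has appeared before, abort. Otherwise present $z_t$ and set

$$\xi_t=\xi'_t-\frac{z_t^\top(\omega/\kappa+\xi_t')}{\|P_{t-1}z_t\|^2}\,P_{t-1}z_t.$$

After an abort we freeze the projection and continue with step 1 only, taking $\xi_t=\xi'_t$. This defines the process up to time $T$. By Lemma 5.2(i), we always have $\|\xi_t-\xi'_t\|\le5\epsilon$.

**The weights stay far.** Until an abort, $\omega+\kappa\xi'_t$ is orthogonal to $V_{t-1}$, and $\omega+\kappa\xi_t$ is orthogonal to $V_t$. Indeed, this holds at time 0, and both updates add vectors of $V_{t-1}^\perp$. Step 3 also makes $\omega+\kappa\xi_t$ orthogonal to $z_t$, so (1) completes the induction.

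With (R1), the unit vector along $\omega$ therefore has a projection of norm at most $2\kappa$ on each of these spaces. An aligned weight vector $w$ then satisfies

$$T^{-2}\|w\|\le2\kappa\|w\|+\operatorname{dist}(w,\mathbb R\omega),$$

so it is far. In particular, the conditioning in step 2 is on an event of probability at least $1/100$.

**Aborts in step 3 are rare.** Given the past, $z_t$ takes each value with probability at most $700T^{11}2^{-N}$. By (3), the total probability of such an abort is at most $700T^{12}(4B+T2^{-N})=o(1)$.

**Conditions (R1) and (R2) persist.** We have $\mathbb E\|\omega\|_4^4=3m^{-2}\sum_i(P_0)_{ii}^2\le3/m$, and the same holds for $\xi_0$. Both 4-norms are thus at most $2m^{-1/4}$, except with probability $3/8$.

The Gram matrix of $(\omega,\xi_0)$ has mean $I$, and its entries have variance at most $2/m$. They are therefore within $m^{-1/3}$ of their means with probability $1-o(1)$.

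Finally,

$$\mathbb E\max_t\|\xi'_t-\xi_0\|\le T\eta\sqrt m+5T\epsilon,$$

so this maximum is at most $1/m$ with probability $1-o(1)$. Hence (R1) and (R2) hold at all times, except with probability $3/8+o(1)$.

**Condition (R3) persists.** Fix $\theta$ with $\|\theta\|^2\ge m/400$. We claim that for all $t\le T$,

$$\mathbb EF(\theta_1\omega+\theta_2\xi'_t)\le4B. \tag{5}$$

If $|\theta_2|\eta\ge1$, apply Lemma 5.1 to the most recent noise step, with $\tau=\theta_2^2\eta^2$.

Otherwise, follow $\phi=\theta_1\omega+\theta_2\xi$ through time. Initially $\phi$ is distributed as $\sqrt\tau P_0g$ with $\tau=\|\theta\|^2/m$, so $\mathbb EF(\phi)\le2B$. Suppose that $\mathbb EF(\phi)\le h$ at some moment, where $h\ge B$. By Lemma 5.1, step 1 preserves this bound.

Step 3 moves $\phi$ by at most $\gamma=5\epsilon/\eta=5T^{-2}$. Since $\sqrt S$ is 1-Lipschitz, the new value of $S$ is at least $S-2\gamma\sqrt S\ge(1-\gamma)S-\gamma$. The new value of $F$ is thus at most $e^\gamma F^{1-\gamma}$. By Jensen's inequality and $h\ge e^{-m}$, its mean is at most

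$$e^\gamma h^{1-\gamma}\le h\,e^{\gamma(m+1)}.$$

Over $T$ steps these factors multiply to at most 2, which proves (5). By Fubini's theorem and Markov's inequality, (R3) fails at some time with probability at most $T\cdot m\cdot4B\cdot4\pi^2T^{11}=o(1)$.

**Conclusion.** With probability at least $5/8-o(1)$ there is no abort. The stream then consists of $T$ distinct examples, all fit by $\omega$. With the conditioned draws, every one of them is a mistake, which proves (a).

For (b) use the unconditioned draws, and condition on $\omega$. By Sauer's lemma, at most $2^{2N^2}$ subsets of the cube have the form $\{z:w^\top z\le0\}$. Fix one that arises from a far $w$. Each draw lands in it with conditional probability at least $1/100$. Count every step skipped because of an abort as landing in it too.

By the Azuma–Hoeffding inequality, fewer than $t/200$ of the first $t$ steps land in the set with probability at most $e^{-t/20000}$. The sum over all these sets and all $t\ge10^5N^2$ is $o(1)$. Since every $w_t$ is far when there is no abort, (b) follows. □

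## 6. The Upper Bound

We now construct the rule for Theorem 4.1. It spends $k-1$ vectors on controlling $k-1$ weights directly, and it corrects the remaining weights by projections. We first bound the number of large projection steps in an arbitrary order.

**Lemma 6.1.** *Let $z_1,\dots,z_n\in\{-1,+1\}^d$ and $r_j=r_{j-1}-(z_j^\top r_{j-1})z_j/d$. Suppose that $|z_j^\top r_{j-1}|\ge1$ for all $j$, and that $\|r_0\|^2\le e^L/d$ with $L\ge1$. Then $n\le(48dL)^d$.*

*Proof.* For a nonempty interval $I$ of steps, let $E_I$ be the span of its vectors $z_j$. Let $\delta(I)\le1$ be the fraction by which $\|\Pi_{E_I}r\|^2$ decreases over $I$. Step $j$ lowers $\|\Pi_Er\|^2$ by $(z_j^\top r_{j-1})^2/d\ge1/d$ whenever $z_j\in E$.

Let $D(E)$ be the squared covolume of the lattice $E\cap\mathbb Z^d$, which is a positive integer. With $A=48dL$, we prove by induction on $i=\dim E_I$ that

$$|I|\,D(E_I)\le A^i\,\delta(I). \tag{6}$$

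This implies the lemma. If $i=1$, then $|I|=1$, $D(E_I)=d$ and $\delta(I)=1$, so (6) holds.

Let $i\ge2$ and $E=E_I$. Call an interval $J\subseteq I$ a *block* if it spans $E$ and if deleting one of its two end steps leaves an interval $J'$ whose span $E'$ is smaller. Let $z$ be the vector of the deleted step, and let $h=\operatorname{dist}(z,E')\le\sqrt d$. Then $D(E)\le h^2D(E')$ and $|J|\le2|J'|$. The inductive hypothesis gives

$$|J|\,D(E)\le2A^{i-1}h^2\delta(J'). \tag{7}$$

At the start of $J'$, write $\Pi_Er=p+q$ with $p\in E'$ and $q\perp E'$. Then $|z^\top q|=h\|q\|$. Let $\Delta$ be the decrease of $\|r\|^2$ over $J$, so that $\Delta\ge\delta(J')\|p\|^2$.

If the deleted step comes first, then $z^\top(p+q)=0$. If it comes last, it acts on a vector whose projection is $p'+q$ with $\|p'\|\le\|p\|$, and $|z^\top(p'+q)|\le\sqrt{d\Delta}$. In both cases,

$$h^2\|q\|^2\le2d(\|p\|^2+\Delta).$$

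The value $Q$ of $\|\Pi_Er\|^2$ at the start of $J$ is at most $\|p\|^2+\|q\|^2+\Delta$. Hence $h^2Q\le3d(\|p\|^2+\Delta)$. Multiplying by $\delta(J')/Q$ gives $h^2\delta(J')\le6d\,\Delta/Q=6d\,\delta(J)$. With (7), every block satisfies

$$|J|\,D(E)\le12dA^{i-1}\delta(J). \tag{8}$$

Now cut $I$ from the left into consecutive shortest intervals $J_1,\dots,J_b$ that span $E$. Any remainder lies inside the shortest suffix $J_{b+1}$ of $I$ that spans $E$. All these intervals are blocks, and each has $\delta(J_l)\le\delta(I)$.

At the start of $J_b$ we still have $\|\Pi_Er\|^2\ge1/d$. Therefore

$$\prod_{l<b}(1-\delta(J_l))\ge\max\{1-\delta(I),\,e^{-L}\}.$$

Taking logarithms gives $\sum_{l<b}\delta(J_l)\le2L\,\delta(I)$, so the sum over all $b+1$ blocks is at most $4L\,\delta(I)$. Summing (8) proves (6). □

*Proof of the upper bound in Theorem 4.1.* Let $d=N-k+1$, and let a bar denote restriction to the first $d$ coordinates. The rule stores the unit vectors of the other $k-1$ coordinates. It also stores a vector $v$ supported on the first $d$ coordinates, initially zero.

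To choose its coefficients, the rule computes from the history a convex body $\mathcal K$ and its centroid $\omega$. Initially $\mathcal K$ is the ball of radius $3R$ about the origin. The weights agree with $v$ on the first $d$ coordinates and with $\omega$ elsewhere. After a mistake on $z$, the rule does one of two things.

- If $\omega^\top z<1$, it intersects $\mathcal K$ with the halfspace $\{u:u^\top z\ge1\}$.
- Otherwise it sets $r=\bar\omega-v$ and adds $(\bar z^\top r)\bar z/d$ to $v$.

The second update is allowed because $\bar z$ lies in the span of $z$ and the stored unit vectors.

By (2), $\mathcal K$ always contains a ball of radius $1/\sqrt N$, centered at twice the separator given there. A halfspace that misses the centroid keeps at most a $1-1/e$ fraction of the volume (Grünbaum, 1960). So there are $O(N^2\log N)$ cuts.

At a mistake of the second kind, $\bar z^\top r=\omega^\top z-w^\top z\ge1$, and $r$ changes as in Lemma 6.1. The norm of $r$ starts at zero and increases only at cuts, by at most $6R$ each time. The lemma thus applies between cuts with $L=O(N\log N)$. The total number of mistakes is at most

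$$O(N^2\log N)\,\big(1+(48dL)^d\big)=N^{O(d)}. \qquad\square$$

## 7. Plain Span Rules

### 7.1. Worst-Case Order

To prove Theorem 4.3 we arrange the coordinates in $\Omega(N)$ levels. Each level needs $\Omega(\sqrt N)$ corrections, and each correction undoes the learning at the level below.

**Ternary examples.** Let $n=2^\ell$ be the largest power of two with $12n\le N$. We first show that the adversary may use examples $u\in\{0,\pm1\}^{6n}$.

Group the first $12n$ coordinates into pairs, and let $\pi:\mathbb R^N\to\mathbb R^{6n}$ average each pair. Define vertices $z^\pm$ as follows. Pair $i$ is $(u[i],u[i])$ if $u[i]\ne0$, and $\pm(1,-1)$ if $u[i]=0$. All unpaired coordinates equal $\pm1$, with the same choice of sign. Then

$$\pi z^\pm=u,\qquad w^\top(z^++z^-)=4(\pi w)^\top u.$$

So if $\pi w$ errs on $u$, then $w$ errs on one of $z^\pm$, and the adversary presents that one. The update changes $\pi w$ to $\alpha\pi w+\beta u$. A separator of the vectors $u$, composed with $\pi$, separates the vertices. From now on we write $w$ for $\pi w$.

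**Levels.** View a vector $u\in\mathbb R^{6n}$ as a pair of functions $f_0,f_1:\{-1,+1\}^\ell\to\mathbb R^3$. List the subsets of $\{1,\dots,\ell\}$ with at least $\ell/2$ elements as $A_1,\dots,A_J$, in order of nondecreasing size. Then $J\ge n/2$. Let $\chi_j(s)=\prod_{i\in A_j}s[i]$, and define the level-$j$ component

$$u\langle j\rangle=\frac1n\sum_s f_{j\bmod2}(s)\,\chi_j(s)\in\mathbb R^3.$$

Put $\delta_j=2^{-|A_j|}$, so that $1/n\le\delta_j\le1/\sqrt n$. A *level-$j$ example* has two parameters:

$$q\in\delta_j\mathbb Z^3\cap[-1,1]^3\ \text{ with } q[3]>0,\qquad p\in\{\pm1\}\times\{0\}\times\{\pm1\}.$$

Entry $i$ of $f_{j\bmod2}$ equals $\operatorname{sign}(q[i])\chi_j$ on a set of density $|q[i]|$, and zero elsewhere. Membership in this set depends only on the variables in $A_j$. The other function is $p\chi_{j-1}$. When $j=1$ it is zero, and all terms involving level $0$ are omitted.

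For $i>j$ the set $A_i$ is not contained in $A_j$. Hence a level-$j$ example satisfies

$$u\langle j\rangle=q,\qquad u\langle j-1\rangle=p,\qquad u\langle i\rangle=0\ \ (i>j),\qquad\|u\|^2\le5n.$$

The linear functional $u\mapsto\sum_j(3n)^j\,u\langle j\rangle[3]$ is therefore positive on all examples of all levels. So every stream of them is separable.

If the three supporting sets are chosen uniformly at random, the mean of $f_{j\bmod2}$ is $q\chi_j$. Thus for any $w$, $q$ and $p$, some choice of the sets satisfies

$$w^\top u\le n\big(q^\top w\langle j\rangle+p^\top w\langle j-1\rangle\big). \tag{9}$$

For $v\in\mathbb R^3$ let $\sigma(v)=|v[3]|/\|v\|$, with $\sigma(0)=0$. We measure progress at level $j$ by $\sigma(w\langle j\rangle)$.

**Lemma 7.1.** *Let $\delta>0$ be sufficiently small and let $\sigma(v)<0.995$. There is $q\in\delta\mathbb Z^3\cap[-1,1]^3$ with $q[3]>0$ and $q^\top v\le0$, such that $\sigma(v')\le\sigma(v)+300\delta$ for all $v'$ in the span of $v$ and $q$.*

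*Proof.* We may assume $\|v\|=1$, replacing $v=0$ by the first unit vector. Write $v=v[3]e_3+sh$, where $h$ is a unit vector orthogonal to $e_3$ and $s\ge1/11$. Let $\nu$ be a unit vector orthogonal to $h$ and $e_3$. Take a grid point $q$ within distance $\delta$ of

$$\nu/2+2\delta e_3-33\delta h.$$

Then $q[3]\ge\delta$, $q^\top v\le2\delta-3\delta+\delta=0$, and $\|2q-\nu\|\le72\delta$.

Every direction in the span has a representative $\lambda v+2\lambda'q$ with $\lambda^2+\lambda'^2=1$. It lies within $72\delta$ of the unit vector $\lambda v+\lambda'\nu$, whose third entry is at most $\sigma(v)$ in magnitude. Hence

$$\sigma(v')\le\frac{\sigma(v)+72\delta}{1-72\delta}\le\sigma(v)+300\delta. \qquad\square$$

*Proof of Theorem 4.3.* The procedure $\mathrm{Play}(j)$ repeats the following round while $\sigma(w\langle j\rangle)<0.995$.

1. If $j>1$, call $\mathrm{Play}(j-1)$, and let $b=w\langle j-1\rangle$ on return.
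2. Take $q$ from Lemma 7.1 for $v=w\langle j\rangle$ and $\delta=\delta_j$. If $j>1$, take $p$ with $p[1]b[1]\ge0$ and $p[3]b[3]\le0$. Choose a level-$j$ example $u$ satisfying (9).
3. Present $u$ repeatedly until $w^\top u>0$.

Step 1 only multiplies $w\langle j\rangle$ by a positive scalar. Since $\sigma(b)\ge0.995$, we have $|b[1]|\le0.1\|b\|$, and so $p^\top b\le-\frac56\|b\|$. By (9), step 3 begins with a mistake, and the same is true when $j=1$. If the procedure never terminates, there are infinitely many mistakes and we are done.

Otherwise, step 3 replaces $w$ by a positive multiple of $w+\beta u$ for some $\beta$. This has two effects.

First, by Lemma 7.1, $\sigma(w\langle j\rangle)$ rises by at most $300/\sqrt n$.

Second, the level below is undone when $j>1$. Because $u$ is now fit, (9) gives $5n\beta>\frac56n\|b\|$, that is, $\|b\|<6\beta$. The new component at level $j-1$ is proportional to $b+\beta p$. Its first entry has magnitude at least $\beta$, and its squared norm is at most $\|b\|^2+2\beta^2\le38\beta^2$. Hence

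$$\sigma(w\langle j-1\rangle)\le\sqrt{37/38}<0.99.$$

Call an invocation of $\mathrm{Play}(j)$ *fresh* if it starts with $\sigma(w\langle j\rangle)\le0.99$. A fresh invocation has at least $\sqrt n/60000$ rounds. When $j>1$, every round after the first contains a fresh invocation of $\mathrm{Play}(j-1)$. By induction, for large $n$, a fresh invocation of $\mathrm{Play}(j)$ forces at least $(\sqrt n/10^5)^{j-1}$ mistakes.

Relabel the three axes so that the third entry of $w_0\langle J\rangle$ is the smallest in magnitude. Then $\mathrm{Play}(J)$ is fresh. Since $J\ge n/2$ and $n>N/24$, it forces at least $N^{(1/96-o(1))N}\ge N^{N/100}$ mistakes. □

### 7.2. Random Order

*Proof of Proposition 4.4.* Let $\omega_t$ be the vector of least norm with $\omega_t^\top z_i\ge1$ for all $i\le t$. By (2), $\|\omega_t\|\le R$. Start from $w_0=0$ and set

$$w_t=w_{t-1}+\frac{z_t^\top(\omega_t-w_{t-1})}{N}\,z_t.$$

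Then $\|w_t\|\le\|w_{t-1}\|+R$. Let $n=2^{N-1}$ and $s=\lceil4N^2\ln N\rceil$.

The vector $\omega_n$ does not depend on the order. By the optimality conditions and Carathéodory's theorem, it is a nonnegative combination of at most $N$ tight examples. Once these have appeared, $\omega_t=\omega_n$. Except with probability $Ns/n$, none of them is among the last $s$ examples. In that case

$$w_n-\omega_n=Q(w_{n-s}-\omega_n),\qquad\|w_{n-s}-\omega_n\|\le nR,$$

where $Q$ is the product of the last $s$ projections $I-x_tx_t^\top/N$.

The last $s$ inputs are within total variation distance $s^2/n$ of independent uniform inputs. For independent inputs, $\mathbb E\,xx^\top=I$ gives

$$\mathbb E\|Q\|_F^2=N(1-1/N)^s\le N^{1-4N}.$$

By Markov's inequality, $\|Q\|<1/(nR\sqrt N)$ except with probability $1/n$. Then $|z^\top(w_n-\omega_n)|<1$ for every vertex $z$, so $w_n$ fits every example. The total failure probability is at most $(Ns+s^2+1)/n\le N^52^{-N}$. □

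## 8. Discussion and Limitations

On worst-case binary streams, exponential training cost belongs to the whole family of span rules with at most $0.99N$ stored vectors. Tuning the step size, adding momentum, replaying a small buffer, or using an odd monotone link does not remove it. A deterministic learner with a polynomial mistake bound that keeps few vectors, updated linearly, must at some time use weights almost orthogonal to all of them.

Several limitations remain. For general $k$, the exponents in Theorem 4.1 differ by a factor of order $\log N$. We close this gap only for plain span rules. Our constants are also poor, so the lower bounds are asymptotic statements.

The two positive results use history-dependent coefficients that are expensive to compute, and the rule of Section 6 also chooses its initial vectors. They mark the limits of the lower bounds and are not offered as practical algorithms.

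The lower bounds concern deterministic rules and adversarial order, and Proposition 4.4 shows that the order matters. We do not treat randomized rules facing a stream fixed in advance. Nor do we treat hidden nonlinear layers, or methods such as Adam that precondition each increment separately, since those updates can violate (1). Extending the moving certificate of Section 5 to these settings is a natural next step.
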